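# Dominance and Dispersion in Multidimensional Taxation with Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal nonlinear taxation when workers with multidimensional skills sort with heterogeneous firms. Boerma, Tsyvinski and Zimin show that a smooth optimum satisfies a stochastic dominance condition. Sorting makes the planning problem nonconvex, and we show that their condition is not sufficient. We add a second condition: log effective skill must be more dispersed than a fixed multiple of log firm productivity. The two conditions together imply global optimality, for any pattern of bunching and without smoothness of the allocation. They hold exactly when no lottery improves on the allocation. They are also necessary for a deterministic optimum if there are at least two skills, utility is linear in consumption, the quantile function of firms is absolutely continuous, and some workers are unbunched at almost every rank. Finally, we construct economies in which the dominance condition has a smooth solution without bunching, while every optimum bunches almost all workers on a set of ranks of positive measure.

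## 1 Introduction

We give conditions under which a multidimensional tax system is globally optimal when workers sort with heterogeneous firms. We work in the model of Boerma, Tsyvinski and Zimin (2025), henceforth BTZ. Their main theorem concerns an optimum with a continuously differentiable allocation and assignment. It states that the benefits of taxation second-order stochastically dominate its distortions. Their global optimal tax formula expresses this first-order condition through a matrix multiplier.

The obstacle to a converse is sorting. For a fixed assignment of workers to firms the planning problem is convex, and the first-order condition settles it. With one skill, incentive compatibility fixes the order of workers and hence the assignment. With several skills, the tax system determines which workers produce the most and obtain the best firms. The problem is then no longer convex.

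We add a second stochastic order to the dominance condition. Let $X$ be effective skill, $z$ firm productivity, and $\rho>2$ the curvature of the disutility of effort. The *dispersion condition* requires that, between any two quantiles, $\log X$ rises by at least $2/(\rho-2)$ times as much as $\log z$. Under the standing assumptions of Section 2 we obtain three results, none of which assumes that the optimum is smooth.

First, dominance and dispersion together imply global optimality, and strict dispersion implies uniqueness (Theorem 1). This holds for any number of skills, with income effects, and with any pattern of bunching. The two conditions hold if and only if the allocation is optimal even when the planner may use lotteries. When dominance holds and dispersion fails, we bound the possible loss by an explicit integral.

Second, with two or more skills, every deterministic optimum satisfies a local dispersion inequality, adjusted for income effects, at almost every unbunched worker (Theorem 2). This leads to our main result (Theorem 3). Suppose in addition that utility is linear in consumption and the quantile function of firms is absolutely continuous. Then an allocation that leaves some workers unbunched at almost every rank is optimal *if and only if* it satisfies dominance and dispersion.

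Third, the new condition cannot be omitted (Proposition 2). We solve a class of economies whose type space is a sector and whose types are ordered by a skill index. A smooth allocation without bunching satisfies the conditions of BTZ. It is always optimal with one skill. With two or more skills it is optimal exactly when the virtual cost of effort is monotone, and otherwise every optimum bunches almost all workers on a set of ranks of positive measure. BTZ note that they know of no proof that their iteration between allocations and assignments has a unique limit. In these economies it can have a fixed point that is not optimal.

**Literature.** For a fixed technology, Rochet and Choné (1998) give necessary and sufficient conditions for multidimensional screening with bunching. Lions (1998) and Carlier (2002) study the multiplier on the convexity constraint. McCann and Zhang (2023) and McCann, Rankin and Zhang (2024) develop the duality theory and the structure of bunches. Figalli, Kim and McCann (2011) identify preferences for which screening is a convex program. These screening characterizations rest on the convexity that sorting removes.

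Scheuer and Werning (2017) study taxation in an assignment model with one skill. Rothschild and Scheuer (2013) reduce a multidimensional model with endogenous wages to one-dimensional screening. The multidimensional tax formula without bunching appears in Kleven, Kreiner and Saez (2006). Strausz (2006), Hellwig (2007) and Gauthier and Laroque (2014) ask when lotteries help under a fixed technology. In our model lotteries can help because they randomize the firm.

Our necessity argument adapts an idea from Newton's problem of minimal resistance. There, a minimizer cannot be smooth and strongly convex where the Legendre condition fails (Brock, Ferone and Kawohl, 1996). Reisner, Schütt and Werner (2012) and Plakhov (2021) use related perturbations of nonsmooth convex bodies. Our objective is not a local integral, because each worker's productivity depends on the whole distribution of effective skill. We show that this dependence is negligible for local perturbations when there are at least two skills. The economies in Section 5 use the index construction of Armstrong (1996) and the ironing of Myerson (1981).

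## 2 Environment

We state the model of BTZ directly in utility units, allowing $n\ge1$ tasks and welfare weights.

**Workers.** A worker's type $p=(p_1,\dots,p_n)$ lists her costs of performing each task. Types lie in a bounded connected open set $P$ with Lipschitz boundary and closure in $(0,\infty)^n$. Their density $\pi$ is Lipschitz and bounded away from zero, and $\mathbb E$ denotes expectation. A worker with consumption utility $c$ and task allocation $x\in[0,\infty)^n$ has utility $c-p\cdot x$. Her outside option is zero.

Consumption utility $c$ costs $C(c)$ units of resources. The function $C:[0,\infty)\to[0,\infty)$ is convex, strictly increasing, and twice continuously differentiable on $(0,\infty)$. It satisfies $C(2c)\le a(1+C(c))$ for some constant $a$. Linear utility, which BTZ use in their quantitative analysis, is the case $C(c)=c$.

**Technology.** Set
$$\theta=\frac2\rho\in(0,1),\qquad \sigma=\frac1{1-\theta},\qquad \gamma=\theta\sigma=\sigma-1=\frac{2}{\rho-2}.$$
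Effective skill is $X(x)=\sum_i x_i^\theta$. Workers are optimally paired with coworkers who supply the same inputs (BTZ, Proposition 1). Output per worker is therefore $zX$, where $z$ is half the firm's project value. The distribution of $z$ has compact support in $(0,\infty)$. We write $Q_\xi$ for the left-continuous quantile function of a random variable $\xi$.

## 3 Planning Problem

### 3.1 Utility Allocations

Let $\Omega$ be the convex hull of $P$. Incentive compatible allocations that respect the outside option correspond to indirect utilities $u:\Omega\to[0,\infty)$ that are convex and nonincreasing in each coordinate (Rochet, 1987). Almost everywhere,
$$x_u=-\nabla u,\qquad c_u=u+p\cdot x_u .$$
Let $\mathcal I$ be the set of such $u$ with $\mathbb E\,C(c_u)<\infty$. It is a convex cone by the growth bound on $C$. For the allocation under study we write $x$, $c$, $X$ and $\nabla X$ for $x_u$, $c_u$, $X(x_u)$ and $(\nabla X)(x_u)$.

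Welfare is $W(u)=\mathbb E[gu]$, where the weight $g$ is continuous and positive on $\overline P$. BTZ take $g=1$. We call $u\in\mathcal I$ *feasible* if $W(u)\ge\mathcal U$, where $\mathcal U$ is promised welfare.

### 3.2 Assignment

Output is maximized by sorting effective skill positively with firms. A *ranking* is a uniformly distributed function $s:P\to(0,1)$ with $X=Q_X(s)$ almost everywhere. Rankings exist (Ryff, 1970). We fix one for each allocation, and our results hold for every such choice. Worker $p$ works at the firm $z(p)=Q_z(s(p))$. Output and resource cost are
$$Y(u)=\mathbb E[zX]=\int_0^1Q_zQ_X\,ds,\qquad K(u)=\mathbb E\,C(c)-Y(u).$$
An allocation is *optimal* if it minimizes $K$ among feasible allocations.

A *lottery* is a nonnegative random vector $(p,\hat c,\hat x,\hat z)$ in which $p$ and $\hat z$ have the given distributions and
$$\mathbb E[\hat c\mid p]=c_v(p),\qquad \mathbb E[\hat x\mid p]=x_v(p)$$
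for some feasible $v$. Since utility is linear in $(c,x)$, this expresses the planner's constraints in expected utility. The cost of the lottery is $\mathbb E[C(\hat c)-\hat zX(\hat x)]$. Every feasible allocation is a degenerate lottery.

### 3.3 Bunching

We identify bunching through the Hessian of the indirect utility, as BTZ do in their Lemma 2 and their computations. By Alexandrov's theorem, this Hessian exists almost everywhere.

**Definition.** A worker is *separated* if $u$ is twice differentiable at her type with positive definite Hessian. Otherwise she is *bunched*.

Let $\varrho(s)$ be the conditional probability that a worker of rank $s$ is separated. The ranks in $\mathcal B=\{\varrho=0\}$ are *completely bunched*. The blunt bunching of BTZ produces completely bunched ranks. Their targeted bunching does not, provided a positive share of the workers with the same effective skill is separated.

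### 3.4 Taxation

The wedge $\tau_i$ on task $i$ is defined by $(1-\tau_i)\,z\,\partial_iX=p_iC'(c)$. We collect the distortions in the vector
$$d=z\nabla X-C'(c)\,p,\qquad d_i=C'(c)\,p_i\,\frac{\tau_i}{1-\tau_i}.$$

## 4 Characterization

### 4.1 Dominance Condition

Given an allocation $u$ and a multiplier $\lambda$, define for $v\in\mathcal I$
$$\Lambda(v)=\mathbb E\big[C'(c)c_v-z\nabla X\cdot x_v\big]-\lambda W(v)=\mathbb E\big[(C'(c)-\lambda g)v+d\cdot\nabla v\big].\tag{1}$$

**Definition.** A feasible $u$ satisfies the *dominance condition* if all coordinates of $x$ are positive almost everywhere and, for some $\lambda\ge0$ with $\lambda(W(u)-\mathcal U)=0$,
$$\Lambda(v)\ge0\quad\text{for all }v\in\mathcal I,\qquad \Lambda(u)=0 .$$

For smooth allocations, integrating (1) by parts gives the stochastic dominance condition of BTZ, including its boundary terms.

**Proposition 1.** *Dominance.* An optimal allocation exists, and every optimal allocation satisfies the dominance condition.

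The proof is in Appendix A.1. The variations it uses are those behind the implementability condition of BTZ.

### 4.2 Dispersion Condition

**Definition.** An allocation satisfies the *dispersion condition* if
$$b(s)=\frac{Q_X(s)}{Q_z(s)^{\gamma}}\quad\text{is nondecreasing on }(0,1).$$

In the language of Shaked and Shanthikumar (2007), $\log X$ exceeds $\gamma\log z$ in the dispersive order. The condition limits superstar effects. The competitive wage $h(X)$ satisfies $h'(X)=z$, and for a wage proportional to $X^\eta$ the condition reads $\eta\le\rho/2$. BTZ use this inequality to make the worker's problem concave in their positive economy. Here it restricts the wage schedule that the planner's own allocation generates.

Let $b^*$ be the nondecreasing rearrangement of $b$. We measure violations of the condition by
$$\Gamma(u)=(1-\theta)\int_0^1Q_z^{\sigma}\,(b^*-b)\,ds\ \ge0 .$$

**Theorem 1.** *Global Optimality.* Let $n\ge1$ and let $u$ be feasible.

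1. If $u$ satisfies the dominance condition, every lottery costs at least $K(u)-\Gamma(u)$. In particular, so does every feasible allocation.
2. The allocation $u$ minimizes cost among lotteries if and only if it satisfies the dominance and dispersion conditions.
3. If $u$ satisfies the dominance condition and $b$ is strictly increasing, every optimal allocation equals $u$ on $P$.

The proof is in Appendix A.2. The idea is to measure firms by $\zeta=z^\sigma$. Output $\zeta^{1-\theta}X(x)$ is jointly concave in $(\zeta,x)$, and its derivative in $\zeta$ is $(1-\theta)b$. Dominance rules out a first-order gain from changing the allocation. Dispersion says that the best firms already go to the workers for whom $\zeta$ has the highest marginal product. Concavity turns these two statements into a global one.

### 4.3 Necessary and Sufficient Conditions

A planner without lotteries cannot move a worker to a better firm with small probability. We next show that a second skill gives the planner a substitute.

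**Theorem 2.** *Local Dispersion.* Let $n\ge2$ and let $u$ be optimal. For almost every separated worker $p$, the functions $Q_X$ and $Q_z$ are differentiable at $s=s(p)$, and
$$\frac{Q_z'(s)}{Q_z(s)}\le\left(\frac{\rho-2}{2}+\frac{C''(c)\,(p\cdot x)^2}{\theta^2\,zX}\right)\frac{Q_X'(s)}{Q_X(s)} .\tag{2}$$
At almost every such worker, $\pi d$ is differentiable after discarding a null set of types, and
$$\operatorname{div}(\pi d)=\pi\,(C'(c)-\lambda g).\tag{3}$$

The proof is in Appendix A.3. Equation (3) is the tax formula without bunching, which BTZ derive for smooth allocations. Inequality (2) is the new restriction.

For intuition, perturb the allocation in a ball of radius $\delta$. Effective skill in the ball moves by order $\delta$, while its distribution function moves by order $\delta^n$. For $n\ge2$ the second effect is negligible, so the perturbed workers face a fixed wage schedule. If that schedule is too convex, the planner gains by spreading out their effort. For $n=1$ the two effects have the same order, and the argument fails.

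Without income effects, (2) is the differential form of the dispersion condition. This gives our main result.

**Theorem 3.** *Optimal Tax Conditions with Sorting.* Let $n\ge2$ and $C(c)=c$, and let $Q_z$ be absolutely continuous. Let $u$ be a feasible allocation whose completely bunched ranks have measure zero. The following are equivalent:

1. $u$ is optimal;
2. $u$ satisfies the dominance and dispersion conditions;
3. $u$ minimizes cost among lotteries.

With complete bunching, the violation of dispersion is controlled by the spread of the firms at the completely bunched ranks.

**Corollary 1.** *Complete Bunching.* Let $n\ge2$ and $C(c)=c$, and let $Q_z$ be absolutely continuous. Every optimal $u$ satisfies
$$\Gamma(u)\le(1-\theta)\big(e^{\gamma V}-1\big)Y(u),\qquad V=\int_{\mathcal B}(\log Q_z)'\,ds .$$

Both proofs are in Appendix A.4. The calibrated solution of BTZ has blunt bunching at the bottom. For allocations of that kind the relevant statements are Theorems 1 and 2 and Corollary 1, rather than Theorem 3.

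## 5 Index Economies

We now show that dominance alone is not sufficient, and that Theorem 3 needs its assumptions on $n$ and on $\mathcal B$.

**Types.** Define the skill index $r(p)=\big(\sum_ip_i^{-\gamma}\big)^{-1/\gamma}$ and write $p=r\omega$ with $r(\omega)=1$. Let $P=\{r\omega:r_0<r<r_1,\ \omega\in O\}$, where $0<r_0<r_1$. Here $O$ is a connected, relatively open subset of $\{r=1\}$ with compact closure and smooth boundary. For $n=1$, $O=\{1\}$. Let $r$ and $\omega$ be independent, with densities that are smooth and positive up to the boundary.

Write $G$ and $f$ for the distribution function and density of $r$. The *virtual cost* of effort is
$$\psi(r)=r+G(r)/f(r).$$
Take $C(c)=c$ and $\mathcal U=0$.

**Firms.** Let $z_0(r)=Q_z(1-G(r))$. Assume that $z_0$ is smooth and that both $z_0$ and $z_0/\psi$ have negative derivatives on $[r_0,r_1]$. For any $f$, this holds for $z_0(r)=e^{-kr}$ with $k$ large.

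**Allocation.** The one-dimensional solution suggests
$$t_0(r)=\Big(\frac{\theta z_0(r)}{\psi(r)}\Big)^{\sigma},\qquad u_0(p)=\int_{\min\{r(p),r_1\}}^{r_1}t_0(r)\,dr .$$

**Proposition 2.** *Bunching Induced by Sorting.* In an index economy:

1. The allocation and assignment of $u_0$ are smooth on $P$, and every worker is separated. The dominance condition holds with $\lambda=0$, and (3) holds throughout $P$.
2. If $n=1$ or $\psi$ is nondecreasing, then $u_0$ is optimal.
3. If $n\ge2$ and $\psi$ is not nondecreasing, then $u_0$ is not optimal. Every optimal allocation violates the dispersion condition, and its completely bunched ranks have positive measure.

The proof is in Appendix A.5. For $n\ge2$, the third case occurs whenever $Gf'>2f^2$ somewhere. In that case $u_0$ satisfies the stochastic dominance condition of BTZ, and it satisfies their global formula with a zero multiplier matrix. These conditions are thus met by a suboptimal allocation with the wrong pattern of bunching.

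For a fixed assignment the problem is convex, so any allocation satisfying dominance minimizes cost given its own assignment. Hence both $u_0$ and the true optimum are fixed points of the iteration that alternates between optimizing the allocation and re-sorting workers. Theorem 1 provides a test for any fixed point: it is globally optimal if $b$ is nondecreasing.

## 6 Conclusion

With sorting, stochastic dominance does not by itself identify optimal multidimensional taxes. Adding the dispersion condition makes it sufficient, and under the assumptions of Theorem 3 the pair is also necessary. We do not obtain a necessary and sufficient condition for deterministic optima with income effects or complete bunching. In those cases we have the necessary inequality (2), the loss bound $\Gamma$, and the exact characterization of optimality among lotteries.

## Appendix A: Proofs

We use three standard facts.

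**(F1)** If $\xi\ge0$ is bounded and $\eta\ge0$ is integrable, then $\mathbb E[\xi\eta]\le\int_0^1Q_\xi Q_\eta\,ds$. Equality holds if and only if $(\xi,\eta)$ is distributed as $(Q_\xi(s),Q_\eta(s))$ with $s$ uniform. This is the Hardy–Littlewood inequality.

**(F2)** A convex function has a second-order expansion at almost every point $p_0$. At such a point, with Hessian $H$, its subgradients at $p$ equal $\nabla u(p_0)+H(p-p_0)+o(|p-p_0|)$ (Villani, 2009, Theorem 14.25).

**(F3)** If finite convex functions converge to a finite limit on an open convex set, their gradients converge almost everywhere. If the limit is $C^1$, their subgradients converge uniformly on compact subsets (Rockafellar, 1970, Theorem 24.5).

### A.1 Proposition 1

**Existence.** Large constants are feasible. Since $c\ge u$, and $c$ is at least a positive multiple of $|x|$, there is a constant $a'$ with
$$K(u)\ge C'(1)(\mathbb Ec-1)-a'(\mathbb Ec)^\theta .$$
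A minimizing sequence $u_k$ is therefore bounded in $W^{1,1}(P)$. Nonnegative convex functions with bounded integrals are locally bounded on $P$, and by convexity on $\Omega$. A subsequence thus converges locally uniformly on $\Omega$ to a nonnegative, convex, nonincreasing $u$. The gradients converge almost everywhere by (F3).

By Rellich's theorem $u_k\to u$ in $L^1(P)$, so $W(u)\ge\mathcal U$. The functions $X(x_{u_k})$ are bounded in $L^{1/\theta}$ and converge almost everywhere, hence in $L^1$. Output is a supremum of uniformly bounded linear functionals of $X\in L^1$, so $Y(u_k)\to Y(u)$. Fatou's lemma applied to $C(c_{u_k})$ shows that $u\in\mathcal I$ and that $u$ is optimal.

**Dominance.** Let $u$ be optimal, and let $v_1=a''-\sum_ip_i$ with $a''$ large enough that $v_1\in\mathcal I$. If $u$ vanished on $P$, then $\varepsilon v_1$ would be feasible, with cost $K(u)+O(\varepsilon)-\varepsilon^\theta Y(v_1)<K(u)$ for small $\varepsilon$. Hence $W(u)>0$.

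Scaling preserves ranks, so $K(ku)=\mathbb E\,C(kc)-k^\theta Y(u)$. Define $\lambda$ by
$$\lambda W(u)=\frac{d}{dk}K(ku)\Big|_{k=1}=\mathbb E[C'(c)c]-\theta Y(u).\tag{A.1}$$
Here and below, differentiation of the consumption cost under the expectation is justified by $tC'(2t)\le C(3t)$ and the growth bound. The allocation $ku$ is feasible for $k\ge1$, and for all $k$ near one if $W(u)>\mathcal U$. Hence $\lambda\ge0$ and $\lambda(W(u)-\mathcal U)=0$.

For $v\in\mathcal I$ and $\varepsilon>0$, put $k_\varepsilon=W(u)/W(u+\varepsilon v)$. The allocation $k_\varepsilon(u+\varepsilon v)$ is feasible. By (F1), keeping the old assignment $z(p)$ can only raise its cost. Therefore
$$\mathbb E\,C\big(k_\varepsilon(c+\varepsilon c_v)\big)-k_\varepsilon^\theta\,\mathbb E\big[zX(x+\varepsilon x_v)\big]\ge K(u),$$
with equality at $\varepsilon=0$.

As $\varepsilon\downarrow0$, the quotient $(X(x+\varepsilon x_v)-X(x))/\varepsilon$ increases to $\nabla X\cdot x_v\in[0,\infty]$, with the convention $\infty\cdot0=0$. The derivative of $k_\varepsilon$ at zero is $-W(v)/W(u)$. By monotone convergence and (A.1), the right derivative of the left side is $\Lambda(v)$. Hence $\Lambda(v)\ge0$.

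Taking $v=v_1$ shows that $\nabla X$ is integrable, so every $x_i$ is positive almost everywhere. Finally, $\nabla X\cdot x=\theta X$ and (A.1) give $\Lambda(u)=0$. ∎

### A.2 Theorem 1

**Part 1.** Take a lottery with indirect utility $v$. By the weighted inequality of arithmetic and geometric means,
$$\hat z\hat x_i^\theta=\big(zx_i^{\theta-1}\hat x_i\big)^\theta\big(\hat z^\sigma z^{-\gamma}x_i^\theta\big)^{1-\theta}\le\theta zx_i^{\theta-1}\hat x_i+(1-\theta)\hat z^\sigma z^{-\gamma}x_i^\theta .\tag{A.2}$$
Sum over $i$, note that $z^{-\gamma}X=b(s(p))$, and take expectations:
$$\mathbb E[\hat zX(\hat x)]\le\mathbb E[z\nabla X\cdot x_v]+(1-\theta)\,\mathbb E[\hat z^\sigma b(s)].$$
By (F1) and the identity $\int_0^1 Q_z^\sigma b\,ds=Y(u)$,
$$(1-\theta)\,\mathbb E[\hat z^\sigma b(s)]\le(1-\theta)\int_0^1Q_z^\sigma b^*\,ds=(1-\theta)Y(u)+\Gamma(u).\tag{A.3}$$
Convexity of $C$ gives $\mathbb E\,C(\hat c)\ge\mathbb E\,C(c)+\mathbb E[C'(c)(c_v-c)]$. The cost $\hat K$ of the lottery thus satisfies
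$$\begin{aligned}\hat K-K(u)&\ge\mathbb E\big[C'(c)c_v-z\nabla X\cdot x_v\big]-\big(\mathbb E[C'(c)c]-\theta Y(u)\big)-\Gamma(u)\\&=\Lambda(v)-\Lambda(u)+\lambda\big(W(v)-W(u)\big)-\Gamma(u)\ \ge\ -\Gamma(u).\end{aligned}$$

**Part 2.** We first show that dispersion is equivalent to $\Gamma(u)=0$. Dispersion gives $b^*=b$ almost everywhere. Conversely, suppose $\Gamma(u)=0$. By (F1), for almost every pair $s<s'$, either $b(s)\le b(s')$ or $Q_z(s)=Q_z(s')$. In the second case $b(s)\le b(s')$ as well, because $Q_X$ is nondecreasing. As $b$ is left-continuous, it is nondecreasing.

Sufficiency now follows from Part 1. For necessity, let $u$ minimize cost among lotteries. Then $u$ is optimal, so dominance holds by Proposition 1.

Let $z_*(p)$ be an assignment that sorts firms positively with $b(s(p))$. Give worker $p$ the firm $\hat z=z_*(p)$ with probability $\varepsilon$, and $\hat z=z(p)$ otherwise. Set
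$$\zeta_\varepsilon=(1-\varepsilon)z^\sigma+\varepsilon z_*^\sigma,\qquad \hat x=\frac{\hat z^\sigma}{\zeta_\varepsilon}\,x,\qquad \hat c=c .$$
Then $\mathbb E[\hat x\mid p]=x$, so this is a lottery. Since $1+\theta\sigma=\sigma$, its output is $\mathbb E[\zeta_\varepsilon^{1-\theta}X]$. The derivative of output at $\varepsilon=0$ is
$$(1-\theta)\,\mathbb E\big[(z_*^\sigma-z^\sigma)\,b(s)\big]=\Gamma(u).$$
The cost of consumption is unchanged, so $\Gamma(u)=0$.

**Part 3.** By Part 2, $u$ is optimal. Let $v$ be another optimum, with sorted assignment $\hat z$. All inequalities in Part 1 are then equalities. Since $b$ is strictly increasing, equality in (A.3) and (F1) give $\hat z=z$ almost everywhere. Equality in (A.2) then gives $x_v=x$. Hence $v-u$ is constant on the connected set $P$. The constant is zero because the costs are equal and $C$ is strictly increasing. ∎

### A.3 Theorem 2

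We use two lemmas. Let $B_R$ denote the open ball of radius $R$ about the origin.

**Lemma 1.** Let $u$ be convex on $\Omega$ and twice differentiable at $p_0$ with Hessian $H$. Let $\varphi\in C_c^\infty(B_1)$ satisfy $H+D^2\varphi\succeq\alpha I$ on $\mathbb R^n$ for some $\alpha>0$. For small $\delta>0$ there are Lipschitz functions $\varphi_\delta$, vanishing outside $B_2$, such that
$$u^\delta(p)=u(p)+\delta^2\varphi_\delta\big((p-p_0)/\delta\big)$$
is convex on $\Omega$, and $\varphi_\delta\to\varphi$ and $\nabla\varphi_\delta\to\nabla\varphi$ in $L^\infty$.

*Proof.* Put $q(y)=\frac12y\cdot Hy$ and
$$q_\delta(y)=\delta^{-2}\big[u(p_0+\delta y)-u(p_0)-\delta\nabla u(p_0)\cdot y\big].$$
By (F2), $q_\delta$ and its subgradients converge to $q$ and $\nabla q$ uniformly on $B_3$. Let $e_\delta$ be the convex envelope of $q_\delta+\varphi$ on $B_3$. Since $q+\varphi$ is convex,
$$|e_\delta-(q+\varphi)|\le\sup_{B_3}|q_\delta-q|\to0.$$

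Let $2\le|y|<3$. The tangent plane of $q$ at $y$ is also tangent to $q+\varphi$, so on $B_1$ it lies below $q+\varphi-\alpha/2$. For small $\delta$, uniformly in $y$, each supporting plane of $q_\delta$ at $y$ therefore lies below $q_\delta+\varphi$ on $B_1$. It does so outside $B_1$ as well, where $\varphi=0$. Hence $e_\delta(y)=q_\delta(y)$.

Set $\varphi_\delta=e_\delta-q_\delta$ on $B_3$ and zero elsewhere. Then $q_\delta+\varphi_\delta$ is locally convex, hence convex. The gradients converge by (F3). ∎

Let $P'$ be the set of full measure on which $u$ is differentiable, all $x_i$ are positive, and $X=Q_X(s)$.

**Lemma 2.** If $N\subset\mathbb R$ is Lebesgue null, the separated workers in $P'$ with $X\in N$ have measure zero.

*Proof.* We may take $N$ to be Borel. By (F2), at each separated worker in $P'$ the map $p\mapsto X(x(p))$ is differentiable relative to $P'$, with gradient $-H\nabla X\ne0$. These workers can be covered by countably many measurable sets $E$ on which the map is Lipschitz (Federer, 1969, 3.1.8). On each of them the coarea formula gives $\int_{E\cap\{X\in N\}}|H\nabla X|\,dp=0$. ∎

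We now prove the theorem in five steps.

**Step 1: Choice of worker.** Let $F$ be the distribution function of $X$. Fix a separated $p_0\in P'$, and mark values at $p_0$ by a subscript zero. We require that $\pi$ is differentiable at $p_0$, that $Q_X$ and $Q_z$ are differentiable at $s_0$, and that $F$ is differentiable at $X_0$. Almost every separated worker qualifies, by Rademacher's theorem, the uniformity of $s$, and Lemma 2. Since $u\ge0$ and $\nabla u(p_0)\ne0$, we have $u(p_0)>0$.

On $P'$ we have $F(X-)\le s\le F(X)$. Hence $s_0=F(X_0)$ and $s=F(X)+o(|p-p_0|)$. Also $F(Q_X(s))\ge s$ for all $s$, with equality at $s_0$. This gives $F'(X_0)Q_X'(s_0)=1$, so $Q_X'(s_0)>0$.

Extend $Q_z$ to $[0,1]$ by its limits, and define $m=Q_z\circ F$ and $h(\xi)=\int_0^\xi m$. Then $m$ is bounded and differentiable at $X_0$, and
$$m'(X_0)=\frac{Q_z'(s_0)}{Q_X'(s_0)},\qquad z=m(X)+o(|p-p_0|)\ \text{ on }P' .$$
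The function
$$\mathcal D(p,c,x)=\pi(p)\big[m(X(x))\nabla X(x)-C'(c)p\big]$$
is differentiable at $(p_0,c_0,x_0)$. By (F2), the fields $\pi d$ and $\mathcal D(p,c(p),x(p))$ are differentiable at $p_0$ relative to $P'$, with the same derivative $J$.

**Step 2: Output.** Take $\varphi$ and $u^\delta$ as in Lemma 1, and let $w=u^\delta-u$. On $p_0+B_{2\delta}$, the value and gradient of $u^\delta$ are within $O(\delta)$ of those of $u$ at $p_0$. Hence $u^\delta\in\mathcal I$ for small $\delta$.

Let $X^\delta$ and $F^\delta$ be its effective skill and distribution function. Then $|F^\delta-F|=O(\delta^n)$, and $F^\delta=F$ outside an interval $T\ni X_0$ of length $O(\delta)$. Fubini's theorem gives $Y(u)=\int_0^\infty\int_{F(\xi)}^1Q_z(s)\,ds\,d\xi$, so
$$Y(u^\delta)-Y(u)=\int_T\int_{F^\delta(\xi)}^{F(\xi)}Q_z(s)\,ds\,d\xi .$$
Because $n\ge2$, every $s$ in the inner integral equals $F(\xi)+o(\delta)$, while $F(\xi)=s_0+O(\delta)$. Differentiability of $Q_z$ at $s_0$ gives $Q_z(s)=m(\xi)+o(\delta)$ uniformly. Therefore
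$$\begin{aligned}Y(u^\delta)-Y(u)&=\int_Tm\,(F-F^\delta)\,d\xi+o(\delta^{n+2})\\&=\mathbb E\big[h(X^\delta)-h(X)\big]+o(\delta^{n+2}).\end{aligned}\tag{A.4}$$

**Step 3: Promise keeping.** Let $k_\delta=W(u)/W(u^\delta)$. Then $k_\delta u^\delta$ is feasible and $k_\delta-1=-W(w)/W(u^\delta)=O(\delta^{n+2})$. By dominated convergence and (A.1), $\partial_kK(ku^\delta)\to\lambda W(u)$ as $(k,\delta)\to(1,0)$. Optimality of $u$ gives
$$0\le K(k_\delta u^\delta)-K(u)=K(u^\delta)-K(u)-\lambda W(w)+o(\delta^{n+2}).\tag{A.5}$$

**Step 4: Expansion.** Let $(c^t,x^t)$ be the allocation of $u+tw$. Substitute (A.4) into (A.5) and apply the fundamental theorem of calculus in $t$, which is valid because $h$ is Lipschitz:
$$0\le\int_0^1\!\!\int_P\Big[\pi\,(C'(c^t)-\lambda g)\,w+\mathcal D(p,c^t,x^t)\cdot\nabla w\Big]dp\,dt+o(\delta^{n+2}).\tag{A.6}$$
Write $p=p_0+\delta y$. Uniformly in $t$ and almost every $y\in B_2$,
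$$x^t-x=-\delta t\,\nabla\varphi(y)+o(\delta),\qquad c^t-c=-\delta t\,p_0\cdot\nabla\varphi(y)+o(\delta).$$
Differentiability of $\mathcal D$ then gives
$$\mathcal D(p,c^t,x^t)=\pi_0d_0+\delta\big(Jy+t\,\pi_0A\nabla\varphi(y)\big)+o(\delta),$$
where, with all terms evaluated at $p_0$,
$$A=C''(c)\,pp^{\top}+\theta(1-\theta)\,z\operatorname{diag}\big(x_i^{\theta-2}\big)-m'(X)\,\nabla X\nabla X^{\top}.$$
The constant $\pi_0d_0$ contributes nothing to (A.6), since $w$ has compact support. Divide by $\delta^{n+2}$, let $\delta\to0$, and integrate $Jy\cdot\nabla\varphi$ by parts:
$$0\le\big[\pi_0(C'(c_0)-\lambda g_0)-\operatorname{tr}J\big]\int\varphi\,dy+\frac{\pi_0}{2}\int\nabla\varphi\cdot A\nabla\varphi\,dy .\tag{A.7}$$

**Step 5: Conclusion.** Since $H$ is positive definite, (A.7) applies to $\pm\varepsilon\varphi$ for any $\varphi\in C_c^\infty(B_1)$ and small $\varepsilon$. The bracket must therefore vanish, which is (3). It follows that $\int\nabla\varphi\cdot A\nabla\varphi\,dy\ge0$ for all such $\varphi$.

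Take $\varphi(y)=\chi(y)\sin(j\,x_0\cdot y)/j$ with a nonzero $\chi\in C_c^\infty(B_1)$, and let $j\to\infty$. At $p_0$ we obtain
$$0\le x\cdot Ax=C''(c)(p\cdot x)^2+\theta(1-\theta)zX-\theta^2X^2\,\frac{Q_z'(s)}{Q_X'(s)} .$$
Multiplying by $Q_X'(s)/(\theta^2zX^2)$ gives (2). ∎

### A.4 Theorem 3 and Corollary 1

Let $u$ be optimal. With $C''=0$, inequality (2) depends only on the rank:
$$(\log Q_X)'(s)\ge\gamma(\log Q_z)'(s).$$
Let $N$ be the set of ranks at which this fails or a derivative does not exist. Theorem 2 gives $\int_N\varrho\,ds=0$, so $N\setminus\mathcal B$ is null.

The function $\log Q_X$ is nondecreasing, so its increments are at least the integral of its derivative. The function $\log Q_z$ is absolutely continuous. For $s<s'$ we obtain
$$\log b(s')-\log b(s)\ge\int_s^{s'}\big[(\log Q_X)'-\gamma(\log Q_z)'\big]\ge-\gamma V .\tag{A.8}$$

If $\mathcal B$ is null, then $V=0$ and dispersion holds. With Proposition 1, statement 1 of Theorem 3 therefore implies statement 2. Statement 2 implies statement 3 by Theorem 1. Statement 3 implies statement 1 because feasible allocations are lotteries.

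For the corollary, let $\bar b(s)=\sup_{t\le s}b(t)$. By (A.8), $b\le\bar b\le e^{\gamma V}b$. Since $\bar b$ is nondecreasing, $b^*\le\bar b$ almost everywhere. Substituting $b^*\le e^{\gamma V}b$ into the definition of $\Gamma$ gives the bound. ∎

### A.5 Proposition 2

**The index.** The function $r$ is homogeneous of degree one, with
$$\partial_ir=\omega_i^{-\sigma},\qquad X(\nabla r)=1,\qquad D^2r=\sigma\Big[\frac{\nabla r\nabla r^\top}{r}-\operatorname{diag}\Big(\frac{\partial_ir}{p_i}\Big)\Big].$$
By the Cauchy–Schwarz inequality, $D^2r$ is negative semidefinite with kernel spanned by $p$. Hölder's inequality gives
$$X(x)=\sum_i(\omega_ix_i)^\theta\omega_i^{-\theta}\le(\omega\cdot x)^\theta,\tag{A.9}$$
with equality only if $x$ is a multiple of $\nabla r$.

For $v\in\mathcal I$, let $y_v=\omega\cdot x_v=-\partial_rv(r\omega)$. It is nonnegative and nonincreasing in $r$. Let $v(r_1\omega)$ denote the limit as $r\uparrow r_1$. Then $c_v=v(r_1\omega)+\int_r^{r_1}y_v+ry_v$, and Fubini's theorem gives
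$$\mathbb E\,c_v=\mathbb E\,v(r_1\omega)+\mathbb E[\psi y_v].\tag{A.10}$$

**Part 1.** The function $u_0$ is a convex nonincreasing function of the concave increasing index $r$, so $u_0\in\mathcal I$. On $P$, its Hessian $-t_0'\nabla r\nabla r^\top-t_0D^2r$ is positive definite, because $t_0'<0$ and $\nabla r\cdot p>0$.

We have $x=t_0\nabla r$, $X=t_0^\theta$, $s=1-G(r)$ and $z=z_0(r)$. Hence $z\nabla X=\psi\omega$. With $\lambda=0$, (A.10) gives $\Lambda(v)=\mathbb E\,v(r_1\omega)\ge0$, with equality at $u_0$. The same identity holds for smooth $v$ with compact support in $P$, and this gives (3).

**Part 2.** If $n=1$, effective skill is nonincreasing in $r$ for every allocation. Thus $z_0$ is always a sorted assignment, $K$ is convex, and dominance implies optimality. For any $n$, we have $b=(\theta/\psi(r))^\gamma$ at rank $1-G(r)$. If $\psi$ is nondecreasing, dispersion holds and Theorem 1 applies.

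**Part 3.** We construct a lottery that is strictly cheaper than every feasible allocation.

Let $\Psi(a)=\mathbb E[\psi\,\mathbf 1\{G(r)\le a\}]$, let $\bar\Psi$ be its convex envelope on $[0,1]$, and put $\bar\psi(r)=\bar\Psi'(G(r))$. The *ironing intervals* are the components of $\{r:\Psi(G(r))>\bar\Psi(G(r))\}$. At least one exists because $\psi$ is not nondecreasing. The function $\bar\psi$ is positive, nondecreasing, and constant on each ironing interval. For nonnegative, nonincreasing and integrable $y(r)$,
$$\mathbb E[(\psi-\bar\psi)y]=\int_0^\infty(\Psi-\bar\Psi)\big(\Pr(y>a)\big)\,da\ge0,\tag{A.11}$$
with equality if and only if $y$ is constant on each ironing interval. Define
$$K_*=-(1-\theta)\theta^\gamma\,\mathbb E\big[z_0^\sigma\bar\psi^{-\gamma}\big].$$

*A lottery attains $K_*$.* Outside the ironing intervals, let $\hat z=z_0(r)$. Inside one, let $\hat z=z_0(r')$, where $r'$ is drawn independently from $G$ conditional on that interval. Set $\hat x=(\theta\hat z/\bar\psi)^\sigma\nabla r$.

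Then $\mathbb E[\hat x\mid p]=\bar t(r)\nabla r$, where $\bar t=(\theta/\bar\psi)^\sigma\,\mathbb E[\hat z^\sigma\mid r]$ is nonincreasing and constant on ironing intervals. Define $v$ like $u_0$ with $\bar t$ in place of $t_0$, and let $\hat c=c_v$. By (A.10) and (A.11), this lottery costs
$$\mathbb E[\bar\psi\,\bar t\,]-\mathbb E[\hat zX(\hat x)]=(\theta^\sigma-\theta^\gamma)\,\mathbb E\big[\hat z^\sigma\bar\psi^{-\gamma}\big]=K_* .$$

*Every feasible $u$ costs more.* Apply (A.9), (A.10), and (A.11) along each ray. Then minimize pointwise over $y_u$ and use (F1):
$$K(u)\ge\mathbb E\big[\bar\psi y_u-zy_u^\theta\big]\ge-(1-\theta)\theta^\gamma\,\mathbb E\big[z^\sigma\bar\psi^{-\gamma}\big]\ge K_* .$$
Suppose $K(u)=K_*$. Equality in (A.9) makes $\nabla u$ parallel to $\nabla r$ almost everywhere. Since $O$ is connected, $u$ and $y_u$ then depend only on $r$. Equality in (A.11) makes $y_u$ constant on each ironing interval. Equality in the pointwise minimization gives $y_u=(\theta z/\bar\psi)^\sigma$. Hence $z$ is constant on a set of workers of positive measure. This is impossible, because $z_0$ is strictly decreasing and so the distribution of firms has no atoms.

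No feasible allocation therefore minimizes cost among lotteries. By Proposition 1 and Theorem 1, every optimum violates the dispersion condition. By Theorem 3, its completely bunched ranks have positive measure. Since $u_0$ separates every worker, it is not optimal. ∎
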